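# The Exact Convergence Region and Worst-Case Rate of Distributed Linearized ADMM for Network Cost Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network whose nodes jointly minimize a sum of node costs and link costs. For this problem Cao and Liu proposed a distributed linearized ADMM (DLADMM), with penalty $\rho$ and linearization parameter $c$, and gave sufficient conditions for convergence and for a linear rate. We replace both results by exact ones. For convex costs with $L$-Lipschitz gradients, we give a necessary and sufficient condition on $(c,\rho)$ for convergence on every instance. For $\tau$-strongly convex costs, we determine the worst-case linear rate for all $c$, provided that $\rho/\tau$ exceeds an absolute constant. The formula can fail when $\rho/\tau<1$. The rate depends on the graph only through its minimum degree $d_0$ and maximum degree $K$. Under the best tuning, the worst-case iteration count is asymptotic to $\frac{d_0+2}{4d_0+2}K\frac L\tau\log\frac1\epsilon$, whereas the earlier bound is at least of order $K^2\frac{L^2}{\tau^2}\log\frac1\epsilon$.

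## I. Introduction

In many networked estimation and control tasks, each agent makes its own decision, and the decisions of adjacent agents interact through a cost on their link. Multitask learning, interference management and image denoising are examples [1]. The agents often have little computing power, which favors algorithms with closed-form updates.

For consensus problems, the alternating direction method of multipliers (ADMM) and its linearized version are analyzed in [3] and [4]. Cao and Liu [1] introduced the DLADMM for problems with link costs, and later a Newton method [2]. With $M=L\sqrt{K^2+K}$, they proved that the DLADMM converges if $c>\rho+M/2$. They also proved a linear rate if all local costs are strongly convex and $c>\rho+M^2/(2\tau)$. The best guarantee known to us comes from the majorized ADMM of Li, Sun and Toh [5], which includes the DLADMM. The analysis of Zhang, Wu and Zhang [6, Theorem 3.1] gives convergence for $c\ge KL/2$, and a linear rate under metric subregularity. Sharp parameter bounds are known for other linearized methods [7], [8], and tight rates are known for ADMM with exact subproblems [9]. Control-theoretic techniques [10] give rate bounds for ADMM [11] and for primal-dual gradient methods [12].

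These works do not determine where the DLADMM stops converging or how fast it is. Moreover, the experiments in [1] use $c<\rho$, which the theorems there exclude. This paper makes the following contributions.

- We find the exact convergence region on every connected graph with at least three nodes (Theorem 1). It strictly contains $\{c\ge KL/2-\rho/4\}$. Throughout the region, quadratic growth of the total cost gives a linear rate.
- We find the exact worst-case rate for strongly convex costs when $\rho\ge C_0\tau$, where $C_0$ is an absolute constant (Theorem 2).
- We find the best rate over all $c,\rho>0$ as $L/\tau\to\infty$, including its leading constant (Corollary 1).

The proofs use the multiplier and homotopy methods of [10], [14]. Comparing gradients at consecutive iterates is a classical device in ADMM analysis (see [5]), and counterexamples with an eigenvalue at $-1$ appear in [7], [8]. The new ingredient is Proposition 1, an inequality that is tight for both the slowly decaying mode and the alternating mode.

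Section II recalls the problem and the algorithm, and Section III contains the analysis. Section IV evaluates the formulas on standard networks, and Section V concludes.

## II. Problem Statement and Algorithm Development

### A. The Statement of the Problem

Fix a simple undirected graph on $n$ nodes. Node $i$ has neighbor set $\Omega_i$, degree $d_i$ and decision $\mathbf x_i\in\mathbb R^p$. We assume that the minimum degree is $d_0\ge1$ and the maximum degree is $K\ge2$. The problem is
$$\text{Minimize}\quad \Phi(\mathbf x)=\sum_{i}f_i(\mathbf x_i)+\sum_i\sum_{j\in\Omega_i}g_{ij}(\mathbf x_i,\mathbf x_j).\tag{1}$$
An *instance* is a choice of costs for which (1) has a minimizer. We use the assumptions of [1].

**Assumption 1.** Every $f_i$ and $g_{ij}$ is convex.

**Assumption 2.** Every $f_i$ and $g_{ij}$ has an $L$-Lipschitz gradient.

**Assumption 3.** Every $f_i$ and $g_{ij}$ is $\tau$-strongly convex, with $0<\tau<L$.

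Assumptions 1 and 2 hold throughout. When Assumption 3 is not imposed, we set $\tau=0$. We write $\ell=L-\tau$.

### B. The Distributed Linearized ADMM (DLADMM)

Introduce copies $\mathbf y_i=\mathbf x_i$ and $\mathbf z_{ij}=\mathbf x_j$, and write these constraints as $\mathbf w=\mathbf{Bx}$ with $\mathbf w=(\mathbf y,\mathbf z)$. Let $f(\mathbf x)=\sum_i f_i(\mathbf x_i)$ and $g(\mathbf w)=\sum_i\sum_{j\in\Omega_i}g_{ij}(\mathbf y_i,\mathbf z_{ij})$. For $c,\rho>0$, the DLADMM of [1] is
$$\begin{aligned}
&\nabla f(\mathbf x^k)+c(\mathbf x^{k+1}-\mathbf x^k)+\mathbf B^{\mathsf T}\boldsymbol\alpha^k+\rho\mathbf B^{\mathsf T}(\mathbf{Bx}^{k+1}-\mathbf w^k)=0,\\
&\nabla g(\mathbf w^k)+c(\mathbf w^{k+1}-\mathbf w^k)-\boldsymbol\alpha^k+\rho(\mathbf w^{k+1}-\mathbf{Bx}^{k+1})=0,\\
&\boldsymbol\alpha^{k+1}=\boldsymbol\alpha^k+\rho(\mathbf{Bx}^{k+1}-\mathbf w^{k+1}).
\end{aligned}\tag{2}$$
Put $\mathbf u=(\mathbf x,\mathbf w,\boldsymbol\alpha)$. The fixed points $\mathbf u^*$ of (2) are the primal/dual optimal points, and we denote their set by $U^*$. Our upper bounds hold for every $\mathbf u^0$. Our lower bounds use $\mathbf u^0=0$, the initialization in [1].

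Let $\boldsymbol\xi^k=\nabla f(\mathbf x^k)-\nabla f(\mathbf x^*)$ and $\boldsymbol\eta^k=\nabla g(\mathbf w^k)-\nabla g(\mathbf w^*)$. Then (2) becomes
$$\begin{aligned}
&\boldsymbol\xi^k+c(\mathbf x^{k+1}-\mathbf x^k)+\mathbf B^{\mathsf T}(\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^*)+\rho\mathbf B^{\mathsf T}(\mathbf w^{k+1}-\mathbf w^k)=0,\\
&\boldsymbol\eta^k+c(\mathbf w^{k+1}-\mathbf w^k)=\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^*,\\
&\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^k=\rho(\mathbf{Bx}^{k+1}-\mathbf w^{k+1}).
\end{aligned}\tag{3}$$
This is a linear system with state $\mathbf u^k-\mathbf u^*$ and input $(\boldsymbol\xi^k,\boldsymbol\eta^k)$. It splits into independent *blocks*, one for each node and coordinate.

At a node $i$ of degree $d$, put $N=d+1$. A block consists of the error $x$ in $\mathbf x_i$, the errors $w=(w_0,\dots,w_d)$ in its copies $\mathbf y_i$ and $\mathbf z_{li}$ ($l\in\Omega_i$), and the errors $\alpha$ in their multipliers. A *mode* at $\zeta\in\mathbb C$ is a complex solution of
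$$\begin{gathered}\xi+c(\zeta-1)x+\zeta\mathbf 1^{\mathsf T}\alpha+\rho(\zeta-1)\mathbf 1^{\mathsf T}w=0,\\ \eta+c(\zeta-1)w=\zeta\alpha,\qquad(\zeta-1)\alpha=\rho\zeta(x\mathbf 1-w).\end{gathered}\tag{4}$$
For $\zeta\ne1$, put $q=\rho\zeta^2/(\zeta-1)$ and $\tilde q=q-\rho(\zeta-1)$. Eliminating $\alpha$ gives
$$\xi+(c(\zeta-1)+Nq)x=\tilde q\,\mathbf 1^{\mathsf T}w,\qquad\eta+(c(\zeta-1)+q)w=qx\mathbf 1.\tag{5}$$

## III. Convergence Analysis

We first identify two modes that limit the performance of the DLADMM. We then show that they determine its convergence region (Theorem 1) and its rate (Theorem 2). Constants in $O(\cdot)$ are absolute. The symbols $C$ and $\varepsilon$ denote positive constants, which may change from line to line and depend only on $c,\rho,L,\tau,K$ and the radius $r$ under discussion.

### A. Preliminaries

Let $\mathbf D$ be the diagonal matrix with weight $d_i$ on $\mathbf y_i$ and weight $1$ on each $\mathbf z_{ij}$. On a block it is $D=\operatorname{diag}(D_0,\dots,D_d)=\operatorname{diag}(d,1,\dots,1)$. Define
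$$S_D(w,\eta)=2\operatorname{Re}\langle w,\eta-\tau Dw\rangle-\tfrac2\ell\|\eta-\tau Dw\|_{D^{-1}}^2,$$
and define $S_{\mathbf D}$ and $S_I$ in the same way.

**Lemma 1.** *For all $\mathbf x,\mathbf x',\mathbf w,\mathbf w'$,*
$$S_I(\mathbf x-\mathbf x',\nabla f(\mathbf x)-\nabla f(\mathbf x'))\ge0,\qquad S_{\mathbf D}(\mathbf w-\mathbf w',\nabla g(\mathbf w)-\nabla g(\mathbf w'))\ge0.$$

*Proof.* Summing over links shows that $\tilde g=g-\frac\tau2\|\cdot\|_{\mathbf D}^2$ and $\frac\ell2\|\cdot\|_{\mathbf D}^2-\tilde g$ are convex. Hence the gradient of $\tilde g\circ\mathbf D^{-1/2}$ is $1/\ell$-cocoercive, which is the second claim. The first is proved likewise. ∎

For $r>0$, let $a(r)=c(1+r)+\rho r^2/(1+r)$. If $a(r)>L$, define $b_d(r)$ and $h_d(r)$ by
$$\frac1{b_d}=\frac{(1+r)^2(a-\tau)}{\rho^2r^2(1+2r)}+\frac{d(1+r)}{\rho(1+2r)},\qquad\frac1{h_d}=\frac1{b_d}+\frac d{a-L}.$$
Otherwise put $h_d(r)=0$. The alternating mode is governed by the continuous function
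$$\Xi(r)=a(r)+h_K(r)-KL.\tag{6}$$
With $\delta=1-r$, the slow mode is governed by
$$\Psi_d(r)=\tau-c\delta+\psi_r(d\tau)+d\,\psi_r(\tau),\qquad\psi_r(\lambda)=\frac{\lambda-(c+\rho)\delta}{1-\delta(\lambda-c\delta)/(\rho r^2)}.\tag{7}$$
Finally, put
$$\mathcal I=\Big[1-\frac{3\tau}{c+\rho},\,1\Big],\qquad \nu=\frac{K\tau^2}{\rho(c+\rho)}.$$

**Lemma 2.** *(a) If $0<r\le1$ and $\Xi(r)\ge0$, then $a(r)>L$ and $KL\le c(1+r)+\frac{13}{18}\rho$. Also, $\Xi(1)$ increases with $c$.*

*(b) Let $\tau>0$ and $\mathcal I\subset[\frac12,1]$, and let $\nu$ be below a suitable absolute constant. Then $\Psi_{d_0}$ is continuous on $\mathcal I$, negative at its left endpoint and positive at $1$. Every zero $r\in\mathcal I$ satisfies*
$$1-r=\frac{(2d_0+1)\tau}{(d_0+2)c+(d_0+1)\rho}\,(1+O(\nu)).\tag{8}$$
*For $r\in\mathcal I$, the inequality $\Psi_{d_0}(r)\ge0$ implies $\Psi_d(r)\ge0$ for $d_0\le d\le K$.*

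*Proof.* See Appendix A. ∎

Let $T(\lambda_1,\lambda_2)$ be the iteration matrix of (3) when $\boldsymbol\xi^k=\lambda_1(\mathbf x^k-\mathbf x^*)$ and $\boldsymbol\eta^k=\lambda_2\mathbf D(\mathbf w^k-\mathbf w^*)$.

**Lemma 3.** *(a) Let $\lambda_1,\lambda_2\in[\tau,L]$ with $\lambda_2>0$, and let $\zeta\ne0$ be an eigenvalue of $T(\lambda_1,\lambda_2)$. Then there is a quadratic instance with a unique $\mathbf u^*$ for which, starting from $\mathbf u^0=0$, the error $\|\mathbf u^k-\mathbf u^*\|$ is not $o(|\zeta|^k)$.*

*(b) If $\Xi(r)=0$, then $-r$ is an eigenvalue of $T(\tau,L)$. The zeros of $\Psi_{d_0}$ and the nonzero roots of $(c+\rho)\zeta^2+(\tau-2c)\zeta+c-\tau$ are eigenvalues of $T(\tau,\tau)$.*

*(c) If $\Xi(1)\le0$, the DLADMM fails to converge on some quadratic instance.*

*Proof.* See Appendix B. ∎

The next bound is elementary. It uses the norm of [1], given by $2\|\mathbf u\|_\Lambda^2=c\|\mathbf x\|^2+(c+\rho)\|\mathbf w\|^2+\|\boldsymbol\alpha\|^2/\rho$.

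**Lemma 4.** *Let Assumption 3 hold, let $c>KL/2$, and put $\theta_0=\max\{1-\tau/c,\ KL/c-1\}$. Then*
$$\|\mathbf u^{k+1}-\mathbf u^*\|_\Lambda^2\le\frac{\|\mathbf u^k-\mathbf u^*\|_\Lambda^2}{1+\delta_1},\qquad\delta_1=\min\Big\{\frac\rho{2c},\ \frac c{c+\rho}\cdot\frac{1-\theta_0^2}{2-\theta_0^2}\Big\}.$$

*Proof.* See Appendix C. ∎

We also need the Kalman–Yakubovich–Popov lemma. The form below follows from [13, Theorem 2] after scaling by $r$ and using state feedback to move the eigenvalues off the circle.

**Lemma 5.** *Let $(\mathsf A,\mathsf B)$ be a real controllable pair, $\mathsf S(\mathsf s,\mathsf v)$ a real quadratic form, and $r>0$. Suppose that the Hermitian extension of $\mathsf S$ is nonpositive whenever $\zeta\mathsf s=\mathsf{As}+\mathsf{Bv}$ with $|\zeta|=r$. Then some real quadratic form $\tilde V$ satisfies*
$$\tilde V(\mathsf{As}+\mathsf{Bv})\le r^2\tilde V(\mathsf s)-\mathsf S(\mathsf s,\mathsf v)\quad\text{for all }\mathsf s,\mathsf v.$$

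### B. Convergence

Let $C_0$ be a sufficiently large absolute constant, and suppose $\rho\ge C_0\tau$. This is no restriction when $\tau=0$. Call $r\in\mathcal I$ *admissible* if $\Xi(r)\ge0$ and $\Psi_{d_0}(r)\ge0$. The first condition gives $K\tau\le2(c+\rho)$ by Lemma 2(a). Hence $\nu\le2/C_0$, and Lemma 2(b) applies when $\tau>0$. When $\tau=0$, we have $\mathcal I=\{1\}$ and $\Psi_d(1)=0$.

**Proposition 1.** *Let $\rho\ge C_0\tau$ and let $r$ be admissible. Then every mode of every block at $\zeta=re^{\mathrm i\theta}$ satisfies*
$$S_I(x,\xi)+m\,S_D(w,\eta)\le0,\qquad m=\frac{2r-\cos\theta}{r^2}.$$

*Proof.* See Appendix D. ∎

The weight $m$ is the affine function of $\cos\theta$ that equals $|\tilde q/q|$ at $\zeta=\pm r$. It compensates for the asymmetry of (5) at the two critical modes.

**Proposition 2.** *Let $\rho\ge C_0\tau$, and suppose that every point of $[r,1]$ is admissible. Then there are $\vartheta\in(0,r)$ and, for each $\mathbf u^*\in U^*$, numbers $V^k$ $(k\ge1)$ such that*
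$$V^{k+1}\le r^2V^k-\varepsilon\big[S_I(\mathbf x^k-\mathbf x^*,\boldsymbol\xi^k)+S_{\mathbf D}(\mathbf w^k-\mathbf w^*,\boldsymbol\eta^k)\big],$$
$$\varepsilon\big(\|\mathbf x^k-\mathbf x^*\|^2+\|\mathbf w^k-\mathbf w^*-\vartheta(\mathbf w^{k-1}-\mathbf w^*)\|^2\big)\le V^k\le C\|\mathbf u^{k-1}-\mathbf u^*\|^2.$$

*Proof.* See Appendix E. ∎

This leads to the first main result.

**Theorem 1.** *(a) The DLADMM converges to a primal/dual optimal point on every instance satisfying Assumptions 1 and 2 if and only if $2c+\rho/2>L$ and*
$$KL<2c+\frac\rho2+\left[\frac{8c+2(K+1)\rho}{3\rho^2}+\frac K{2c+\rho/2-L}\right]^{-1}.\tag{9}$$

*(b) Suppose these conditions hold, and that for some $\mu\in(0,1]$ and all $k$,*
$$\Phi(\mathbf x^k)-\min\Phi\ge\mu\operatorname{dist}^2(\mathbf x^k,\arg\min\Phi).$$
*Then the limit $\mathbf u^\infty$ satisfies $\|\mathbf u^k-\mathbf u^\infty\|\le C(1+\varepsilon\mu)^{-k}\operatorname{dist}(\mathbf u^0,U^*)$.*

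*Proof.* The conditions say that $\Xi(1)>0$ for $\tau=0$, so Lemma 3(c) gives necessity.

For sufficiency, choose $L'>L$ for which the conditions still hold. Apply Proposition 2 with $L'$, $\tau=0$ and $r=1$. Put
$$\Pi^k=\langle\boldsymbol\xi^k,\mathbf x^k-\mathbf x^*\rangle+\langle\boldsymbol\eta^k,\mathbf w^k-\mathbf w^*\rangle.$$
Lemma 1 with the constant $L$ gives $\|\boldsymbol\xi^k\|^2+\|\boldsymbol\eta^k\|^2_{\mathbf D^{-1}}\le L\Pi^k$. So the bracket in Proposition 2 is at least $2(1-L/L')\Pi^k$.

Next, let $\mathbf e^k=\mathbf{Bx}^k-\mathbf w^k$ and $\Gamma=c^{-1}[\mathbf I+(1+\rho/c)\mathbf{BB}^{\mathsf T}]$. Put $W^k=\rho\|\mathbf e^k\|^2+\|\boldsymbol\alpha^k-\boldsymbol\alpha^*\|_\Gamma^2$. By (3),
$$\mathbf e^{k+1}+\Gamma(\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^*)=\mathbf e^k+\mathbf r^k,\qquad\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^*-\rho\mathbf e^{k+1}=\boldsymbol\alpha^k-\boldsymbol\alpha^*,$$
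where $\mathbf r^k$ is linear in $(\boldsymbol\xi^k,\boldsymbol\eta^k)$ and $\|\mathbf r^k\|^2\le C\Pi^k$. Apply $\rho\|\cdot\|^2$ to the first equation and $\|\cdot\|_\Gamma^2$ to the second, and add. The cross terms on the left cancel. Since $\Gamma\succeq c^{-1}\mathbf I$, we obtain
$$(1+\rho/c)W^{k+1}\le(1+\rho/(2c))W^k+C\Pi^k.$$
Adding a small multiple of $W^k$ to $V^k$ therefore gives a sequence $\mathcal E^k$ with
$$\mathcal E^{k+1}\le\mathcal E^k-\varepsilon(\Pi^k+W^k),\qquad\varepsilon\|\mathbf u^k-\mathbf u^*\|^2\le\mathcal E^k\le C\|\mathbf u^{k-1}-\mathbf u^*\|^2.\tag{10}$$
Convexity, the $KL$-smoothness of $g$ and the optimality of $\mathbf x^*$ give
$$\Phi(\mathbf x^k)-\min\Phi\le\Pi^k+\langle\boldsymbol\eta^k,\mathbf e^k\rangle+\tfrac{KL}2\|\mathbf e^k\|^2\le C(\Pi^k+W^k).\tag{11}$$
By (10), $\mathbf u^k$ is bounded and $\Pi^k+W^k\to0$. Thus all optimal points share the same $\boldsymbol\alpha^*$, and by (11) every cluster point is optimal. Take a cluster point as $\mathbf u^*$. Then (10) gives $\mathcal E^k\to0$, which proves (a).

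Under the hypothesis of (b), inequality (11) gives $\Pi^k+W^k\ge\varepsilon\mu\operatorname{dist}^2(\mathbf u^k,U^*)$ for every choice of $\mathbf u^*$. Let $\bar{\mathcal E}^k$ be the infimum of $\mathcal E^k$ over $\mathbf u^*\in U^*$. Then (10) yields $(1+\varepsilon\mu)\bar{\mathcal E}^{k+1}\le\bar{\mathcal E}^k$. It also bounds both $\|\mathbf u^k-\mathbf u^*\|^2$ and $\|\mathbf u^\infty-\mathbf u^*\|^2$ by $C\mathcal E^k$. Hence $\|\mathbf u^k-\mathbf u^\infty\|^2\le C\bar{\mathcal E}^k$, and (b) follows. ∎

**Remark 1.** Every $c>0$ is allowed once $\rho\ge2KL$. The term $\rho/2$ in (9) is the counterpart of the constant $3/4$ in [7], and the last term is a further gain. Part (b) covers the logistic regression problem of [1] whenever it has a minimizer. That cost is a linear map followed by a function with positive definite Hessian, so it has quadratic growth on bounded sets.

### C. Linear Rate of Convergence

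Let $R(c,\rho)$ be the supremum of $\limsup_k\|\mathbf u^k-\mathbf u^*\|^{1/k}$ over all instances on the given graph that satisfy Assumptions 2 and 3. By Lemma 3(c), convergence on all these instances requires $\Xi(1)>0$. The second main result shows that this is sufficient when $\rho\ge C_0\tau$, and identifies the rate.

**Theorem 2.** *Let Assumptions 2 and 3 hold, with $\rho\ge C_0\tau$ and $\Xi(1)>0$. Let $r^*<1$ be the largest zero of $\min\{\Xi,\Psi_{d_0}\}$ in $\mathcal I$. Then for every instance, every $\mathbf u^0$ and every $k$,*
$$\|\mathbf u^k-\mathbf u^*\|\le C\,(r^*)^k\,\|\mathbf u^0-\mathbf u^*\|,$$
*where $C$ depends only on $c,\rho,L,\tau,K$. Moreover, $R(c,\rho)=r^*$, and a quadratic instance attains this rate.*

**Corollary 1.** *As $\kappa=L/\tau\to\infty$, uniformly over graphs,*
$$\inf_{c,\rho>0}R(c,\rho)=1-\frac{4d_0+2}{(d_0+2)K\kappa}\big(1+O(1/\kappa)\big).$$
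*The choice $\rho=C_0\tau$, $c=KL/2+2\tau$ attains the right-hand side.*

*Proof.* Both results are proved in Appendix F. ∎

**Remark 2.** The hypothesis $\rho\ge C_0\tau$ is needed, up to the value of $C_0$. Fix $\rho<\tau$ and let $c\to\infty$. Then (8) gives $1-r^*\ge(1-o(1))\tau/c$. On the other hand, Lemma 3 gives $R^2\ge(c-\tau)/(c+\rho)$, so $1-R\le(1+o(1))(\tau+\rho)/(2c)$. Thus $R>r^*$ for large $c$.

**Remark 3.** Theorem 2 of [1] gives a contraction factor $1/(1+\delta_{\rm CL})$ for $\|\cdot\|_\Lambda^2$. Its formulas imply
$$\delta_{\rm CL}<\min\Big\{\frac\rho{6c},\frac{2\tau-M^2/c}{c+\rho}\Big\}<\frac4{K^2\kappa^2}.$$
Corollary 1 therefore improves the resulting iteration bound by a factor of order at least $K\kappa$. Under the hypothesis of that theorem we also have $c>KL$ and $M^2\ge6\tau^2$, so
$$\delta_1\ge\min\Big\{\frac\rho{2c},\frac{2\tau-5\tau^2/c}{c+\rho}\Big\}>\delta_{\rm CL}.$$
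Hence Lemma 4 improves the bound of [1] even when $\rho<C_0\tau$.

## IV. Numerical Illustrations

The values below are evaluations of our formulas; no simulations are involved.

### A. Comparison with Earlier Conditions

The table gives the supremum of the values of $L$ for which convergence is guaranteed, at two parameter pairs used in [1].

| $(c,\rho)$ | $K$ | By [1] | By [6] | Exact, by (9) |
|---|---|---|---|---|
| $(3,50)$ | 2 | no guarantee | 3 | 18.03 |
| $(50,100)$ | 2 | no guarantee | 50 | 82.92 |
| $(50,100)$ | 19 | no guarantee | 5.26 | 8.08 |

### B. Impact of Network Topology

By Corollary 1, the best-tuned worst-case iteration count is asymptotically a multiple of $\kappa\log(1/\epsilon)$. On 20 nodes, this multiple is $0.8$ for the cycle, $1$ for the line, $5.12$ for the complete graph and $9.5$ for the star. The diameter has no effect on the worst case.

### C. Impact of the Linearization Parameter $c$

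While the slow mode dominates, (8) shows that the iteration count is nearly proportional to $(d_0+2)c+(d_0+1)\rho$. Decreasing $c$ then helps until the alternating mode takes over, and convergence is lost at $\Xi(1)=0$. This agrees with the tradeoff observed in [1].

## V. Conclusions

Two modes of quadratic instances determine the convergence region of the DLADMM and, for $\rho\ge C_0\tau$, its worst-case linear rate. They also give the best tuning to leading order. We have not computed $C_0$, and the exact rate for $\rho<C_0\tau$ remains open. Corollary 1 shows that this range offers no gain to leading order.

## Appendix A: Proof of Lemma 2

(a) If $a\le L$, then $\Xi=a-KL<0$. If $a>L$ and $r\le1$, then
$$\frac1{b_d}\ge\frac{4(a-L)}{3\rho^2}+\frac{2d}{3\rho}.\tag{12}$$
Hence $\rho/h_K\ge\frac43+2\sqrt{8/3}>\frac92$. Together with $a\le c(1+r)+\rho/2$, this gives the bound on $KL$. At $r=1$, we have $dh_K/da\ge-4h_K^2/(3\rho^2)>-1$ for $a>L$. So $\Xi(1)$ increases with $a(1)=2c+\rho/2$.

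(b) For $r\in\mathcal I$ and $0\le\lambda\le K\tau$, the denominator of $\psi_r(\lambda)$ is $1+O(\nu)$. Thus for $1\le d\le K$,
$$\Psi_d(r)=(2d+1)\tau-[(d+2)c+(d+1)\rho]\delta+O(\nu d\tau).$$
This gives the signs at the endpoints and (8).

If $\tau\ge(c+\rho)\delta$, all terms of $\Psi_d(r)$ are nonnegative for $d\ge1$. Suppose instead that $\tau<(c+\rho)\delta$. The function $\psi_r$ is increasing and convex wherever its denominator is positive. So $\Psi_d(r)$ is convex in the real variable $d\in[0,K]$, and
$$\Psi_0(r)\le\tau-c\delta+\psi_r(c\delta)=\tau-(c+\rho)\delta<0.$$
A convex function that is negative at $0$ and nonnegative at $d_0$ stays nonnegative beyond $d_0$. ∎

## Appendix B: Proof of Lemma 3

(a) Let $\mathcal S=\{\mathbf u:\mathbf w=\mathbf{Bx}\}$ and $T=T(\lambda_1,\lambda_2)$. Take $f_i=\frac{\lambda_1}2\|\cdot\|^2$ and $g_{ij}=\frac{\lambda_2}2\|\cdot\|^2$, plus linear terms. These terms shift $\nabla f$ and $\nabla g$ by arbitrary vectors, so any point of $\mathcal S$ can be made the unique $\mathbf u^*$. Then $\mathbf u^k-\mathbf u^*=-T^k\mathbf u^*$.

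The point $(\mathbf x',\mathbf w',\boldsymbol\alpha')=T(0,0,\boldsymbol\alpha)$ satisfies
$$(c+\rho)(\mathbf w'-\mathbf{Bx}')=\big[\mathbf I+c\mathbf B(c\mathbf I+\rho\mathbf B^{\mathsf T}\mathbf B)^{-1}\mathbf B^{\mathsf T}\big]\boldsymbol\alpha.$$
The matrix on the right is invertible, so $\mathcal S+T\mathcal S$ is the whole space. If $T^k\mathbf u=o(|\zeta|^k)$ held on $\mathcal S$, it would hold everywhere. This is impossible because $\zeta$ is an eigenvalue.

(b) At $\zeta=-r$, we have $q<0<\tilde q$ and $b_d=|q|\tilde q/(a-\tau+d|q|)$. With $\xi=\tau x$ and $\eta=LDw$, eliminating $x$ from (5) gives
$$(aI-LD+b_d\mathbf{11}^{\mathsf T})w=0.$$
If $d=K$ and $\Xi(r)=0$, this is solved by $w_0=-1/h_K$ and $w_j=1/(a-L)$ for $j\ge1$.

Now let $\xi=\tau x$ and $\eta=\tau Dw$. At $\zeta=r$, take $x=1$ and $w_j=[1-\delta(\tau D_j-c\delta)/(\rho r^2)]^{-1}$. Then (4) reduces to $\Psi_d(r)=0$. Taking instead $x=0$ and $w=(0,1,-1,0,\dots,0)$ at a node of degree $K$ reduces (4) to the stated quadratic.

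(c) Since $\Xi(r)\to\infty$, the function $\Xi$ has a zero $r\ge1$. Apply (a) and (b), noting that any limit of (2) must equal $\mathbf u^*$. ∎

## Appendix C: Proof of Lemma 4

Let $\mathbf v^k=(\mathbf x^k-\mathbf x^*,\mathbf w^k-\mathbf w^*)$ and $\tilde{\mathbf v}=\mathbf v^k-(\boldsymbol\xi^k,\boldsymbol\eta^k)/c$. The function $f(\mathbf x)+g(\mathbf w)$ is $\tau$-strongly convex and $KL$-smooth, so $\|\tilde{\mathbf v}\|\le\theta_0\|\mathbf v^k\|$. Pairing the first two equations of (3) with $\mathbf v^{k+1}$ and using the third gives
$$\begin{aligned}
2\|\mathbf u^k-\mathbf u^*\|_\Lambda^2-2\|\mathbf u^{k+1}-\mathbf u^*\|_\Lambda^2
&=2\langle(\boldsymbol\xi^k,\boldsymbol\eta^k),\mathbf v^{k+1}\rangle+c\|\mathbf v^{k+1}-\mathbf v^k\|^2+\rho\|\mathbf{Bx}^{k+1}-\mathbf w^k\|^2\\
&\ge c\|\mathbf v^k\|^2-c\|\tilde{\mathbf v}\|^2+c\|\mathbf v^{k+1}-\tilde{\mathbf v}\|^2\\
&\ge c(\theta_0^{-2}-1)\|\tilde{\mathbf v}\|^2+c\|\mathbf v^{k+1}-\tilde{\mathbf v}\|^2.
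\end{aligned}$$
By (3), half of the last term is at least $\|\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^*\|^2/(2c)$. By the Cauchy–Schwarz inequality, the remaining terms sum to at least $c\frac{1-\theta_0^2}{2-\theta_0^2}\|\mathbf v^{k+1}\|^2$. ∎

## Appendix D: Proof of Proposition 1

By scaling, assume $\rho=1$, so that $\tau\le1/C_0$. Here $o(1)$ denotes a quantity that tends to $0$ with $\tau$, uniformly in all other data, and vanishes when $\tau=0$. Sums run over $j=0,\dots,d$ unless stated otherwise. Put
$$\omega=e^{\mathrm i\theta},\quad s=1-\bar\omega,\quad t=|s|^2=2\operatorname{Re}s,\quad\hat c=cr,\quad G=\hat c+1,$$
$$E_j=\tau D_j-c\delta,\quad A_j=E_j+\hat c(\omega-1),\quad P_*=\xi-\tau x,\quad P_j=\eta_j-\tau D_jw_j.$$
Thus $A_j=\tau D_j+c(\zeta-1)$ and $m=1+(t/2-\delta^2)/r^2$. We must prove that
$$Q=\frac2\ell|P_*|^2-2\operatorname{Re}(\bar xP_*)+m\sum_j\Big(\frac2{\ell D_j}|P_j|^2-2\operatorname{Re}(\bar w_jP_j)\Big)\ge0.$$
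Admissibility, Lemma 2 and $K\ge2$ give $\Psi_d(r)\ge0$ and
$$\delta\le3\tau/G,\quad E_j\ge-2\tau,\quad E_j=O(\tau D_j),\quad KL\le2\hat c+\tfrac34,\quad\ell\le\hat c+\tfrac38.\tag{13}$$

### 1) The range $Gt\le\sqrt\tau$

Let $\phi=(\zeta-1)/\zeta^2$ and $\epsilon_j=\tau D_j+\sqrt\tau$. Since $\tau D_j\le2G$,
$$\epsilon_j=O(G),\qquad\sum_j\epsilon_j=O(\sqrt\tau N),\qquad\sum_j\epsilon_j^2=O(\tau NG).$$
We have $\operatorname{Re}\phi=-\delta/r^2+O(t)=O(\sqrt\tau/G)$ and $\operatorname{Im}\phi=O(\sqrt t)$. Also $\operatorname{Im}A_j=O(G\sqrt t)$, and $\operatorname{Re}A_j=E_j-\hat ct/2$ lies between $-O(\sqrt\tau)$ and $\epsilon_j$.

It follows that the real part of $1+\phi A_j$ is $1+o(1)$ and is within $O(Gt)$ of its value at $\theta=0$. Its imaginary part is $O(\epsilon_j\sqrt t)$. Let $v_j=1/(1+\phi A_j)$, with value $v_j^0$ at $\theta=0$. Then
$$|v_j|\le1+o(1),\quad\operatorname{Re}v_j>0,\quad\operatorname{Im}v_j=O(\epsilon_j\sqrt t),\quad\operatorname{Re}v_j-v_j^0=O(G+\epsilon_j^2)\,t,$$
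$$\operatorname{Re}(\phi v_j)=|v_j|^2(\operatorname{Re}\phi+|\phi|^2\operatorname{Re}A_j)\ge-o(1)/G.$$
For $j\ge1$ we also have $v_j=1+o(1)$.

Equations (4) give $w_j=v_j(x-\phi P_j)$ and
$$-P_*=Fx+\tilde m\sum_jv_jP_j,\qquad F=A_1+\sum_j(A_j+\zeta-1)v_j,\tag{14}$$
where $\tilde m=1-(s-\delta)^2/r^2=m+O(t+\delta\sqrt t)$. Substituting into $Q$ yields
$$\begin{aligned}Q={}&2\operatorname{Re}F\,|x|^2+\frac2\ell|P_*|^2+2m\sum_j\Big(\frac1{\ell D_j}+\operatorname{Re}(\phi v_j)\Big)|P_j|^2\\&+2\operatorname{Re}\sum_j(\tilde mv_j-m\bar v_j)\bar xP_j.\end{aligned}\tag{15}$$

Let $\Theta=\hat c+(\hat c+r)\sum_j\operatorname{Re}v_j$, so that $\Theta\ge(1-o(1))(N\hat c+d)$. Note that
$$A_j+\zeta-1=E_j-\delta+(\hat c+r)(\omega-1),\qquad \Psi_d(r)=E_1+\sum_j(E_j-\delta)v_j^0.$$
The estimates on $v_j$ therefore give
$$\operatorname{Im}F=\Theta\sin\theta+O\Big(\sum_j\epsilon_j^2\Big)\sqrt t,\qquad 2\operatorname{Re}F=2\Psi_d(r)-\Theta t+O\Big(\sum_j\epsilon_j(G+\epsilon_j^2)\Big)t.$$
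Hence $|F|\ge(1-o(1))\Theta\sqrt t$ and $2\operatorname{Re}F\ge-\Theta t-o(1)N^2Gt$.

Put $Z=\ell^{-1}(|P_*|^2+\sum_j|P_j|^2/D_j)$. By the Cauchy–Schwarz inequality, $(|P_*|+\sum_j|P_j|)^2\le(2d+1)\ell Z$. By (13), $(2d+1)\ell$ is at most $3\hat c+\frac98$ if $d=1$, and at most $5\hat c+\frac{15}8$ if $d\ge2$. In both cases it is $O(G)$ and at most $\frac53(N\hat c+d)$. Thus (14) implies
$$\Theta t|x|^2\le\big(\tfrac53+o(1)\big)Z,\qquad N^2Gt|x|^2=O(Z).$$
Finally, $\tilde mv_j-m\bar v_j=(\tilde m-m)v_j+2\mathrm im\operatorname{Im}v_j=o(1)N\sqrt t$. The last sum in (15) is therefore $o(1)N\sqrt t\,|x|\sqrt{GZ}=o(1)Z$. We conclude that $Q\ge(2-\frac53-o(1))Z\ge0$.

### 2) A bound for $t>0$

For $\ell'>0$ and $P,w\in\mathbb C$,
$$\frac2{\ell'}|P|^2-2\operatorname{Re}(\bar wP)=\frac2{\ell'}\Big|P+\frac{\ell'}2(\omega-1)w\Big|^2-2\operatorname{Re}(\overline{\omega w}P)-\frac{\ell'}2t|w|^2.\tag{16}$$
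Apply this to $(P_j,w_j)$ with $\ell'=\ell D_j$, and discard the square. Apply it to $(P_*,x)$ with any $\ell'=2(\hat c+\mu_x)\ge\ell$. With $\sigma=\mathbf 1^{\mathsf T}w/N$, equations (5) then give
$$\begin{aligned}Q\ge{}&\frac{|(E_1+Nq-\mu_x(\omega-1))x-N\tilde q\sigma|^2}{\hat c+\mu_x}+[NH+(2-t)E_1-\mu_xt]\,|x|^2\\&-2N\operatorname{Re}(\chi\bar x\sigma)+m\sum_jY_j|w_j|^2,\end{aligned}\tag{17}$$
where
$$H(t)=2\operatorname{Re}(\bar\omega q)=\frac{r^2(t-2\delta)}{\delta^2+rt},\qquad Y_j(t)=H+(2-t)E_j+\Big(\hat c-\frac{\ell D_j}2\Big)t,$$
$$\chi=\bar\omega\tilde q+m\omega\bar q=H-\frac s2+\delta+\frac{\delta(s/2-\delta)}{\bar s-\delta}.$$

### 3) The range $\sqrt\tau/G<t\le1$

Here $\delta/t\le3\sqrt\tau$. Consequently,
$$H=1+o(1),\quad\chi=H-\tfrac s2+O(\tau),\quad mH=H+\tfrac t2+O(\tau),\quad\tfrac12\le m\le\tfrac32+O(\tau).$$
Take $\mu_x=\frac3{16}-\frac{\hat c}2$ in (17) and discard the square. With $e_j=x-w_j$, the bounds (13) give
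$$\begin{aligned}Q\ge{}&\sum_j\Big(H|e_j|^2+\operatorname{Re}(s\bar e_jw_j)+\tfrac7{16}t|w_j|^2\Big)-\tfrac3{16}t|x|^2\\&+\tfrac14\hat ct\sum_{j\ge1}|w_j|^2-O(\tau)(N|x|^2+\|w\|^2).\end{aligned}$$
Since $N\ge2$, we have $\frac3{16}t|x|^2\le\sum_j\frac t8|w_j+e_j|^2$. Subtract $\frac t8|w_j+e_j|^2$ from the $j$th summand. As $|s-t/4|\le\sqrt t$, what remains is at least
$$\big(\tfrac78-o(1)\big)|e_j|^2-\sqrt t\,|e_j||w_j|+\tfrac5{16}t|w_j|^2.$$
This form is positive definite in $(|e_j|,\sqrt t|w_j|)$, because $4\cdot\frac78\cdot\frac5{16}>1$. So for an absolute $\varepsilon_0>0$,
$$Q\ge\varepsilon_0\Big(\sum_j|e_j|^2+Gt\sum_{j\ge1}|w_j|^2\Big)-O(\tau)(N|x|^2+\|w\|^2).$$
Now $N|x|^2+\|w\|^2=O(\sum_j|e_j|^2+\sum_{j\ge1}|w_j|^2)$ and $Gt>\sqrt\tau$. Hence $Q\ge0$.

### 4) The range $1\le t\le4$

Put $t'=4-t$, $\hat a=a-L>0$, $b=b_d$ and $h=h_d$. Since $h_d\ge h_K$, admissibility gives $a-dL\ge-h$.

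*The copies.* We have $Y_j(4)=2(a-LD_j)$ and
$$Y_j(t)-\tfrac t4Y_j(4)=\tfrac{t'}2E_j+H(t)-\tfrac t4H(4).$$
On this range, $H=1+O(\tau)$ and $dH/dt=O(\tau)$. Hence $Y_j\ge\frac t2(a-LD_j+\epsilon)$, where $\epsilon=(1-O(\tau))t'/(2t)\ge0$. We claim that
$$\sum_j(a-LD_j+\epsilon)|w_j|^2\ge N|\sigma|^2\Big(\epsilon-\frac1{1/(Nb)+3t'/t}\Big).\tag{18}$$
For $d=1$ this follows from $a>L$. For $d\ge2$, the left side is at least
$$(\epsilon-h)|w_0|^2+\frac{\hat a+\epsilon}d|N\sigma-w_0|^2.$$
This is strictly convex in $w_0$, because $\hat a-dh=\hat ah/b>0$. Its minimum is $N^2|\sigma|^2$ times
$$\frac{(\epsilon-h)(\hat a+\epsilon)}{\hat a-dh+N\epsilon}=\frac\epsilon N-\frac{1-k_1\epsilon}{1/b+N\epsilon/(\hat ah)},\qquad k_1=\frac{d/h-1/\hat a}N\ge0.$$
Using $1-k_1\epsilon\le1/(1+k_1\epsilon)$, we bound this below by $\epsilon/N-(1/b+N\Upsilon\epsilon)^{-1}$, where
$$\Upsilon=\frac1{\hat ah}+\frac{k_1}{Nb}=d\Big(\frac1{\hat a}+\frac1{Nb}\Big)^2\ge d\Big(\frac4{\sqrt{3N}}+\frac{2d}{3N}\Big)^2\ge\frac{512}{81}>6.$$
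The first inequality uses (12). The second holds because the preceding expression increases with $d$. Thus $\Upsilon\epsilon\ge3t'/t$ for small $\tau$, which proves (18).

*The node variable.* Take $\mu_x=N/10$, which (13) permits. Put $\gamma=\hat c/N$ and $e=E_1/N=O(\tau)$. The first three terms of (17) sum to at least $mN\beta(t)|\sigma|^2$, where
$$\beta(t)=\frac1m\min_{x\in\mathbb C}\left\{\frac{|(q+e-\frac{\omega-1}{10})x-\tilde q|^2}{\gamma+1/10}+\Big[H+(2-t)e-\frac t{10}\Big]|x|^2-2\operatorname{Re}(\chi\bar x)\right\}.$$
The square bracket is at least $\frac35-O(\tau)$, so the minimum exists.

At $t=4$ we have $mq=-\tilde q$. Let $\Delta=a-\tau+d|q|$, so that $P_*=\Delta x+N\tilde q$ when $\sigma=1$. By (16), $N$ times the expression in braces equals
$$\frac2{\ell'}|P_*|^2-2\operatorname{Re}\big(\bar x(P_*+N\tilde q)\big)=2\Big(\frac1{\ell'}-\frac1\Delta\Big)|P_*|^2+\frac{2N^2\tilde q^2}\Delta.$$
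This is strictly convex in $x$, so it is minimized at $P_*=0$. Hence $\beta(4)=2Nb$ exactly. Combining this with (17) and (18) gives
$$Q\ge mN|\sigma|^2\big(J(t)-O(\tau)t'\big),\qquad J(t)=\beta(t)+\frac{t'}4-\frac{t^2\beta(4)}{4t+6t'\beta(4)}.\tag{19}$$

*Positivity of $J$.* First set $\delta=e=0$. Then $m=1+t/2$, and the expression in braces is
$$\frac{|(\omega+t/10)x-(\omega+t)|^2}{(\gamma+1/10)t}+\Big(1-\frac t{10}\Big)|x|^2-\operatorname{Re}((1+\bar\omega)\bar x).$$
Minimizing gives
$$\beta(t)=\frac{\frac7{10}t-1-(\gamma+\frac1{10})\frac{tt'}{4+2t}}{(1-\frac t{10})(1+\gamma t)+\frac{tt'}{10}},\qquad\beta(4)=\frac3{1+4\gamma}.$$
Put $X=16(1+\gamma t)$. Then
$$\frac{\beta(t)+t'/4}t=\frac{\frac34+\gamma t'\big[\frac14-\frac5{(2+t)(10-t)}\big]-\frac{t'}{10-t}\big[\frac1{4+2t}+\frac t4\big]}{1+\gamma t+\frac{tt'}{10-t}}\ge\frac{3t+\gamma t'}{X+11t'}.$$
Indeed, on $[1,4]$ the first bracket is at least $\frac7{108}>\frac1{16}$. The second bracket divided by $10-t$ is at most $\frac{13}{72}<\frac3{16}$, and $\frac{t}{10-t}<\frac{11}{16}$. Since $16(1+\gamma)\le X$ and $X+14t'\le64(1+\gamma)$, it follows that
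$$J(t)\ge t\Big(\frac{3t+\gamma t'}{X+11t'}-\frac{3t}{X+14t'}\Big)\ge t'\,\frac{9+16\gamma(1+\gamma)}{4096(1+\gamma)^2}\ge\frac{t'}{512}.$$

Now regard $J$ as a function of $t$, $\varsigma=1/(\gamma+1/10)$, $\delta$ and $e$. It is invariant under $\omega\mapsto\bar\omega$, and is therefore rational in these variables. It has no poles for $(t,\varsigma)\in[1,4]\times[0,10]$ and $(\delta,e)$ near $0$. By its definition, it vanishes identically at $t=4$. So $J/t'$ extends continuously to this set.

By compactness, $J\ge t'/1024$ whenever $\delta$ and $|e|$ are below an absolute constant. Both are $O(\tau)$, so (19) gives $Q\ge0$ when $C_0$ is large enough. ∎

## Appendix E: Proof of Proposition 2

*Stability of a reference instance.* Let $\lambda=(\tau+L)/2$ and $T=T(\lambda,\lambda)$. We have $S_D(w,\lambda Dw)=\frac\ell2\|w\|_D^2$, and likewise for $S_I$. By Proposition 1, an eigenvector of $T$ with $r\le|\zeta|\le1$ would have $x=w=0$ in each block. By (4) it would also have $\alpha=0$. So $T$ has no eigenvalue in this annulus.

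Now increase $c$. The radius $1$ stays admissible by Lemma 2(a), so no eigenvalue meets the unit circle. For large $c$, all eigenvalues lie inside it, by Lemma 4 with strong convexity constant $\lambda$. By continuity of the eigenvalues, the original $T$ has spectral radius less than $r$.

*Construction on one block.* Put $\vartheta=r(2r-\sqrt{4r^2-1})$ and $m_0=1/(2\vartheta r)$. Then $m=m_0|1-\vartheta/\zeta|^2$ on $|\zeta|=r$. Since $r\ge1-3/C_0$, we have $0<\vartheta\le\frac12<r^2$.

Take the state $\mathsf s^k=(x^k,w^k,\alpha^k,w^{k-1})$ and the input $(\xi^k,\eta^k)$. The previous input $\eta^{k-1}=\alpha^k-c(w^k-w^{k-1})$ is a function of the state. The system is controllable. Indeed, the inputs can realize arbitrary $x^k,\alpha^k$ for $k\ge1$, with $w^k=x^k\mathbf 1-(\alpha^k-\alpha^{k-1})/\rho$, so $\mathsf s^3$ can be prescribed freely.

Consider the quadratic form
$$\mathsf S^k=S_I(x^k,\xi^k)+m_0S_D(w^k-\vartheta w^{k-1},\eta^k-\vartheta\eta^{k-1}).$$
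On a mode with $|\zeta|=r$, it equals the left side of the inequality in Proposition 1. Lemma 5 therefore gives a quadratic form $\tilde V_d$, one for each degree, with
$$\tilde V_d(\mathsf s^{k+1})\le r^2\tilde V_d(\mathsf s^k)-\mathsf S^k.\tag{20}$$

*The lower bound.* From an arbitrary state $\mathsf s^0$, choose the inputs by
$$\xi^k=\lambda x^k,\qquad\eta^k-\lambda Dw^k=\vartheta(\eta^{k-1}-\lambda Dw^{k-1}).$$
This is the recursion of $T$ with a forcing term proportional to $\vartheta^k$, so $\mathsf s^k=o(r^k)$. Moreover,
$$\mathsf S^k=\tfrac\ell2\big(|x^k|^2+m_0\|w^k-\vartheta w^{k-1}\|_D^2\big)\ge0.$$
Summing (20) with weights $r^{-2k}$ shows that every state satisfies
$$r^2\tilde V_d(\mathsf s^0)\ge\tfrac\ell2\big(|x^0|^2+m_0\|w^0-\vartheta w^{-1}\|_D^2\big).\tag{21}$$

*Summation over the network.* Return to the true iterates, and put $\Sigma^k=S_{\mathbf D}(\mathbf w^k-\mathbf w^*,\boldsymbol\eta^k)\ge0$. Every quadratic form $S$ satisfies
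$$S(v-\vartheta v')=(1-\vartheta)S(v)+\vartheta S(v-v')-\vartheta(1-\vartheta)S(v').$$
Apply Lemma 1 to the pair $\mathbf w^k,\mathbf w^{k-1}$. It shows that the sum of $\mathsf S^k$ over all blocks is at least
$$S_I(\mathbf x^k-\mathbf x^*,\boldsymbol\xi^k)+m_0(1-\vartheta)(\Sigma^k-\vartheta\Sigma^{k-1}).$$
Define
$$V^k=\sum_{\rm blocks}\tilde V_d(\mathsf s^k)+m_0\vartheta(1-\vartheta)r^{-2}\Sigma^{k-1}.$$
Then (20) gives
$$V^{k+1}\le r^2V^k-S_I(\mathbf x^k-\mathbf x^*,\boldsymbol\xi^k)-m_0(1-\vartheta)(1-\vartheta/r^2)\Sigma^k.$$
The lower bound on $V^k$ follows from (21). The upper bound holds because the update (2) is Lipschitz, with a constant depending only on $c,\rho,L,K$. ∎

## Appendix F: Proofs of Theorem 2 and Corollary 1

*Theorem 2.* By Lemma 2, $r^*$ exists and every point of $[r^*,1]$ is admissible. Proposition 2 and Lemma 1 bound both
$$\|\mathbf x^k-\mathbf x^*\|\quad\text{and}\quad\|\mathbf w^k-\mathbf w^*-\vartheta(\mathbf w^{k-1}-\mathbf w^*)\|$$
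by $C(r^*)^k\|\mathbf u^0-\mathbf u^*\|$. Since $\vartheta<r^*$, a geometric sum gives the same bound for $\|\mathbf w^k-\mathbf w^*\|$. The second equation of (3) then gives it for $\|\boldsymbol\alpha^k-\boldsymbol\alpha^*\|$. As $d_0\le K$, the constant can be chosen independently of $d_0$.

Conversely, by Lemma 3(b), either $r^*$ is an eigenvalue of $T(\tau,\tau)$ or $-r^*$ is an eigenvalue of $T(\tau,L)$. Lemma 3(a) gives a quadratic instance with rate $r^*$. ∎

*Corollary 1.* For $\rho=C_0\tau$ and $c=KL/2+2\tau$, we have $a(r)\ge2c-3\tau>KL$ on $\mathcal I$. So $r^*$ is a zero of $\Psi_{d_0}$. Since $\nu=O(1/\kappa)$, Theorem 2 and (8) give the stated rate.

Conversely, suppose that $R(c,\rho)<1$. Lemmas 3(c) and 2(a) give $KL\le2c+\frac{13}{18}\rho$.

If $\rho\ge\tau$, then both $\nu$ and the length of $\mathcal I$ are $O(1/\kappa)$. Also $(d_0+2)c+(d_0+1)\rho\ge(d_0+2)KL/2$. By Lemma 3 and (8),
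$$1-R\le\frac{4d_0+2}{(d_0+2)K\kappa}(1+O(1/\kappa)).$$

If $\rho<\tau$, then $c\ge KL/2-\tau$. The product of the two roots in Lemma 3(b) gives
$$R^2\ge\frac{c-\tau}{c+\tau}\ge\Big(1-\frac\tau c\Big)^2.$$
Hence $1-R\le\frac2{K\kappa}(1+O(1/\kappa))$. This suffices because $(4d_0+2)/(d_0+2)\ge2$. ∎
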